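\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Moving horizon estimation for linear systems with binary sensors: an order-optimal error floor, and sharp rates under regular threshold crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The piece-wise quadratic \textit{Moving Horizon Estimation} (MHE) scheme of Battistelli, Chisci and Gherardini for linear systems with binary sensors is reconsidered. Its known error bound has a floor that persists without noise, and it needs every window to be observable through the sensor switchings. For every detectable plant with bounded noises, suitable prediction weights are shown to reduce the floor to a constant multiple of the ambiguity of the entire measurement record, which no estimator can avoid. A long horizon is used only if the plant has eigenvalues outside the unit circle; otherwise any horizon suffices. In the latter case, if the outputs approach the thresholds regularly at all scales, the error is $O(1/t+\rho_W^{1/(m+1)}+\rho_V)$. Here $\rho_W,\rho_V$ are small bounds on the process and measurement noises, and $m$ is the size of the largest Jordan block on the unit circle (for $m\ge2$ the weight is scheduled using the noise bounds). For unconstrained states, these orders are optimal among all estimators when the spectral radius is one. When it exceeds one and the outputs do not concentrate at the thresholds, a positive floor is unavoidable.
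\end{abstract}

\section{Introduction}

Level switches, pressure switches and many chemical sensors report only on which side of a threshold a signal lies. The same one-bit information reaches a remote estimator when a sensor network is designed to save bandwidth. It is therefore of interest to know how accurately a state can be recovered from such data, and whether an algorithm with finite memory can reach that accuracy.

Estimation from quantized outputs has been studied through input design \cite{Delchamps}, projection at the quantizer transitions \cite{SurPaden} and irregular sampling \cite{Wang}. The closest work to the present one is that of Battistelli, Chisci and Gherardini \cite{BCG}, who proposed a \textit{moving horizon estimation} (MHE) scheme with a piece-wise quadratic cost. Their Theorem~1 assumes bounded trajectories, a full-rank observability matrix at the switching instants of every window, and a small-gain condition on the weights. It bounds the asymptotic error by a constant times
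\begin{equation}\label{old}
b=\|A-I\|\,\rho_{\mathcal X}+\|B\|\,\rho_U+\rho_W+\rho_V ,
\end{equation}
where the four radii bound the states, inputs, process disturbances and measurement noises. The first two terms form a floor, which is attributed in \cite{BCG} to the intrinsic uncertainty on the crossing instants.

Later contributions include probabilistic MHE \cite{MAP}, fusion estimators \cite{Fusion} and outer approximations of the feasible state set \cite{CGV1}, whose boundedness can be enforced by adapting the thresholds \cite{CGV2}. The general theory of robust MHE \cite{KM,Schiller} presupposes incremental detectability, which threshold sensors need not provide. Proximity MHE \cite{Gharbi} is stable for any horizon, but inherits this property from a Luenberger observer fed by linear outputs. These results do not determine the accuracy attainable with fixed thresholds.

This paper keeps the cost function and the prediction rule of \cite{BCG} and provides the following contributions.
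\begin{itemize}
\item For every detectable plant and suitable prediction weights, the floor in (\ref{old}) is replaced by one that is optimal up to a constant factor. No rank condition and no bound on states or inputs is assumed. If no eigenvalue lies outside the unit circle, any horizon can be used (Theorem~\ref{th1}).
\item For the latter plants, under small noises and two regularity assumptions on the threshold crossings, a transient of order $1/t$ and a noise gain determined by the Jordan structure are obtained. Nontrivial Jordan blocks on the unit circle call for a scheduled weight (Theorem~\ref{th2}).
\item For unconstrained states and outputs that do not concentrate at the thresholds, this gain is proved optimal when the spectral radius is one, and a positive floor is proved unavoidable when it exceeds one (Theorem~\ref{th3}).
\end{itemize}
In particular, for the noise-free two-mass oscillator of \cite{BCG} with an energy weight, the error tends to zero even if the window holds a single sample.

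Several ideas are borrowed. Reading MHE as a proximal step follows \cite{Gharbi}, and correcting a quantized observer in a Lyapunov metric goes back to \cite{SurPaden}. The weight used for Jordan blocks solves a parametric Lyapunov equation, as in low-gain design \cite{Zhou}. The benchmark is a local form of the radius of information \cite{MV}. In stochastic settings, an error of order $1/t$ is known for recursive consistent estimation of a constant vector \cite{RG}, and a square-root law, up to logarithms, is known for tracking a drifting classifier \cite{HL}.

Section II introduces the model and the benchmark, and Section III the estimator. Section IV contains the stability results and the lower bounds. Section V checks the assumptions on examples, and Section VI concludes. The proofs are collected in the Appendix.

\section{Problem formulation and preliminary considerations}

Throughout, $\|\cdot\|$ is the Euclidean norm, a prime denotes transposition, $\|x\|_M^2=x'Mx$ and $[a]_+=\max\{a,0\}$. Consider the system
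\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t^i=C^ix_t+v_t^i,\qquad
y_t^i=\begin{cases}+1,& z_t^i\ge\tau^i,\\ -1,& z_t^i<\tau^i,\end{cases}
\end{equation}
with $x_t\in\mathbb R^n$ and $i=1,\ldots,p$. The matrix $C$ has rows $C^i$, and the thresholds $\tau^i$ are fixed. Only $u_t$ and $y_t^i$ are observed. A solution of (\ref{sys}) is called a \emph{run}. Its \emph{margins} are $\mu_t^i=z_t^i-\tau^i$, so that $y_t^i\mu_t^i=|\mu_t^i|$.

\medskip
\noindent\textbf{A1} The pair $(A,C)$ is detectable. For all $t$ and $i$, $\|w_t\|\le\rho_W$, $|v_t^i|\le\rho_V$, and $x_t$ lies in a known closed convex set $\mathcal X$, possibly $\mathbb R^n$.
\medskip

Fix a run. A \emph{competitor} on $[0,t]$ is a run $(\tilde x,\tilde w,\tilde v)$ on that interval with the same inputs and binary outputs, with states in $\mathcal X$, and such that
\[
\|\tilde w_k-w_k\|\le\theta_W,\qquad |\tilde v_k^i-v_k^i|\le\theta_V,\qquad \|\tilde x_0-x_0\|\le\theta_V .
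\]
The \emph{ambiguity} of the run is
\begin{equation}\label{amb}
D(\theta_W,\theta_V)=\limsup_{t\to\infty}\ \sup\|\tilde x_t-x_t\|,\qquad D(\theta)=D(\theta,\theta),\qquad D_0=\lim_{\theta\downarrow0}D(\theta),
\end{equation}
where the supremum is over the competitors on $[0,t]$. A causal estimator, even with unlimited memory, returns the same estimate for the run and for a competitor. It therefore errs by at least $\|\tilde x_t-x_t\|/2$ on one of them. In particular, if an asymptotic error bound holds uniformly over small perturbations of a noise-free run, its floor is at least $D_0/2$.

Let $\lambda_A$ be the spectral radius of $A$. Let $\mathbb E$ be the invariant subspace associated with the eigenvalues of modulus at least one, $\Pi$ the spectral projector onto $\mathbb E$, and $\Pi_s=I-\Pi$. Negative powers of $A$ are taken on $\mathbb E$. When $\lambda_A\le1$, $m$ denotes the size of the largest Jordan block on the unit circle, with $m=1$ if there is none. Thus $A$ is Lyapunov stable exactly when $\lambda_A\le1$ and $m=1$. Finally, fix $S>0$ and $\sigma\in(0,1/4]$ such that
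\begin{equation}\label{S}
\|A\Pi_sx\|_S^2\le(1-2\sigma)\|\Pi_sx\|_S^2\qquad\text{for all }x .
\end{equation}

\section{Moving horizon estimation for binary sensors}

Given a horizon $N\ge0$, matrices $P,Q>0$ and scalars $R^i>0$, the piece-wise quadratic cost of \cite{BCG} can be written as
\begin{equation}\label{cost}
J_t=\|\hat x_{t-N}-\bar x_{t-N}\|_P^2+\sum_{k=t-N}^{t-1}\|\hat x_{k+1}-A\hat x_k-Bu_k\|_Q^2+\sum_{i=1}^p\sum_{k=t-N}^tR^i\big[-y_k^i(C^i\hat x_k-\tau^i)\big]_+^2 .
\end{equation}

\noindent\textbf{Problem $E_t^B$:} For $t\ge N$, find the minimizer $\hat x_{t-N|t},\ldots,\hat x_{t|t}$ of (\ref{cost}) over $\mathcal X^{N+1}$.
\medskip

The minimizer exists and is unique by strong convexity. Starting from an arbitrary $\bar x_0$, the predictions are
\begin{equation}\label{pred}
\bar x_{t-N+1}=A\hat x_{t-N|t}+Bu_{t-N}.
\end{equation}
Performance is measured over the whole window, including the current estimate, by
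\[
\mathcal E_t=\max_{t-N\le k\le t}\|\hat x_{k|t}-x_k\| .
\]

\subsection{Choice of the prediction weight}

The weights $Q$ and $R^i$ are arbitrary in what follows. Three choices of $P$ are considered.

\medskip
\noindent\textbf{P1} For any $A$: $P=\varepsilon\bar P$, where $\varepsilon>0$ and $\|x\|_{\bar P}^2=\|\Pi x\|^2+\|\Pi_sx\|_S^2$.

\medskip
\noindent\textbf{P2} For Lyapunov stable $A$: any $P>0$ such that $P-A'PA\ge c\,\Pi_s'\Pi_s$ for some $c>0$.

\medskip
\noindent\textbf{P3} For $\lambda_A\le1$: $P=P_\alpha$, where $0<\alpha\le\sigma$ and
\begin{equation}\label{Palpha}
\|x\|_{P_\alpha}^2=\alpha\sum_{k\ge1}(1-\alpha)^{k-1}\|CA^{-k}\Pi x\|^2+\|\Pi_sx\|_S^2 .
\end{equation}

A weight of type P2 is obtained by adding $\|\Pi_sx\|_S^2$ to an $A$-invariant positive definite quadratic form in $\Pi x$. Every positive multiple is again of type P2, so no smallness is involved. For a lossless mechanical system one can take the energy. Positive definiteness of $P_\alpha$ is shown in Lemma~\ref{lem1}.

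\section{Stability analysis}

The symbols $K$ and $c$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $A,C,S,N,Q,R^i$ and, in case P2, on $P$. They do not depend on the run, on $B$, $\tau^i$, $\mathcal X$, or on $\alpha$.

\begin{theorem}\label{th1}
Let A1 hold and let the estimates be generated by Problem $E_t^B$ and (\ref{pred}). Let $\theta>0$, let $\Gamma\ge\max\{D(\theta),\theta\}$ be finite, and put $\Lambda=\Gamma/\theta$.
\begin{enumerate}
\item[(i)] Let $A$ be arbitrary. There is $K$, depending only on $A,C,S$, such that for $N\ge K\Lambda$ and $P$ of type P1 with $\varepsilon\le\varepsilon_0$,
\[
\limsup_{t\to\infty}\mathcal E_t\le K\Gamma+G\varepsilon^{-1/2}(\rho_W+\rho_V).
\]
Here $G$ and $\varepsilon_0>0$ depend only on $A,C,S,N,Q,R^i$.
\item[(ii)] Let $A$ be Lyapunov stable. For every $N\ge0$ and every $P$ of type P2,
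\[
\limsup_{t\to\infty}\mathcal E_t\le K\big(\Gamma+\Lambda^4\rho_W+\Lambda^2\rho_V\big).
\]
\item[(iii)] Let $\lambda_A\le1$. For every $N\ge0$ and $P=P_\alpha$ with $0<\alpha\le c\Lambda^{-4}$,
\[
\limsup_{t\to\infty}\mathcal E_t\le K\big(\Gamma+\alpha^{-m}\rho_W+\alpha^{-1/2}\rho_V\big).
\]
\end{enumerate}
The noise bounds need only hold for all large $t$. In particular, in case (ii), $\limsup_t\mathcal E_t\le KD_0$ whenever $w_t\to0$ and $v_t\to0$. \hfill$\square$
\end{theorem}

Every $\Gamma>D_0$ is admissible for some $\theta$, so the floor can be brought within a constant factor of the lower bound of Section II. In case (ii) this requires no tuning. In cases (ii) and (iii) the window may be far too short to determine the state, and the information is accumulated by the recursion (\ref{pred}).

\begin{remark}
Theorem~\ref{th1} recovers a bound of order (\ref{old}). Suppose, as in \cite{BCG}, that $\mathcal X$ and the inputs are bounded, and that the rows $C^iA^{k-t+N}$ with $y_k^iy_{k+1}^i<0$, $t-N\le k<t$, have rank $n$ for every $t$. At such an instant $|\mu_k^i|\le|z_{k+1}^i-z_k^i|\le Kb$. The same holds for a competitor, with $b+\theta$ in place of $b$. Hence $|C^i(\tilde x_k-x_k)|\le K(b+\theta)$. There are finitely many switching patterns, so the rank condition gives $D(\theta)\le K(b+\theta)$. Taking $\theta=b$ yields an asymptotic error $O(b)$, with the weights above and, if $\lambda_A>1$, possibly a longer horizon. Section V gives examples in which $D_0=0$ while the floor in (\ref{old}) is positive.
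\end{remark}

\subsection{Convergence rate and noise gain}

Sharper bounds require knowing how often the outputs come close to the thresholds. An instant $k$ is called \emph{$r$-marginal} if $|\mu_k^i|\le r$ for some $i$, or if the closed ball of radius $r$ about $x_k$ is not contained in $\mathcal X$. The inconsistency of a state error $\Delta$ at time $k$ is
\[
\psi_k(\Delta)=\max\Big\{\operatorname{dist}(x_k+\Delta,\mathcal X),\ \max_i\big[-y_k^i(\mu_k^i+C^i\Delta)\big]_+\Big\}.
\]
This function is convex, vanishes at zero and has Lipschitz constant at most $1+\|C\|$. For a block of instants $\{s,\ldots,s+L-1\}$ and $\xi\in\mathbb E$, put
\[
a(\xi)=\max_{0\le j<L}\|A^j\xi\|,\qquad g(\xi)=\max_{0\le j<L}\psi_{s+j}(A^j\xi).
\]
Given $r>0$ and $0<\kappa\le1$, the block is called \emph{$(r,\kappa)$-resolving} if
\begin{equation}\label{res}
a(\xi)\le r+g(\xi)/\kappa\qquad\text{for all }\xi\in\mathbb E .
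\end{equation}
The following assumptions involve a constant $\ell\ge1$ and a finest scale $r_*\ge0$.

\medskip
\noindent\textbf{A2} For every $r>r_*$ and $T\ge1$, any $T$ consecutive instants include at most $\ell(1+rT)$ that are $r$-marginal.

\medskip
\noindent\textbf{A3} For every $r>r_*$ there is an integer $L(r)\in[1/r,\ \ell(1+1/r)]$ such that all blocks of length $L(r)$ are $(r,1/\ell)$-resolving.
\medskip

In words, the outputs come within $r$ of a threshold about once in $1/r$ steps, and these visits expose errors larger than $r$. Neither assumption involves $N$. In the next two theorems the constants may also depend on $\ell$.

\begin{theorem}\label{th2}
Let $\lambda_A\le1$ and $N\ge0$. There are constants $\alpha_0,H,K>0$ with the following property. If A1--A3 hold and
\[
r_*+\rho_W^{1/(m+1)}+\rho_V\le\alpha_*\le\alpha_0 ,
\]
then the estimates generated by Problem $E_t^B$ and (\ref{pred}) satisfy
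\begin{equation}\label{rate}
\mathcal E_t\le K\left(\frac{1+\|\bar x_0-x_0\|}{t-N+1}+\alpha_*\right),\qquad t\ge N,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $m=1$ and $P$ is a constant weight of type P2.
\item[(ii)] $m$ is arbitrary and, for $j=0,1,\ldots$ in turn, the weight $P_{\alpha_j}$ with $\alpha_j=2^{-j}\alpha_0$ is used for $\lceil H/\alpha_j\rceil$ steps. If $\alpha_*>0$, the last $\alpha_j\ge\alpha_*$ is kept forever. \hfill$\square$
\end{enumerate}
\end{theorem}

In case (i) the estimator uses no knowledge of $\ell$, $r_*$ or the noise bounds. In case (ii) it uses $\ell$ and $\alpha_*$.

\subsection{Limits for arbitrary estimators}

\begin{theorem}\label{th3}
Let $\mathcal X=\mathbb R^n$ and let the run satisfy A2 with $r_*=0$.
\begin{enumerate}
\item[(i)] If $\lambda_A=1$, then for all sufficiently small $\theta_W,\theta_V\ge0$ there is a competitor on $[0,\infty)$ with
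\[
\limsup_{t\to\infty}\|\tilde x_t-x_t\|\ge c\big(\theta_W^{1/(m+1)}+\theta_V\big).
\]
If the run also satisfies A3 with $r_*=0$, this competitor satisfies A2 and A3 with $r_*=0$ and constant $2\ell$.
\item[(ii)] If $\lambda_A>1$, then for every $\theta>0$
\[
D(0,\theta)\ge\frac{1-1/\lambda_A}{4\ell(1+\|C\|)} ,
\]
and hence $D_0>0$. \hfill$\square$
\end{enumerate}
\end{theorem}

Let $\lambda_A=1$ and $\mathcal X=\mathbb R^n$, and suppose that some noise-free run satisfies A1--A3 with $r_*=0$. Consider all runs that satisfy A1--A3 with $r_*=0$, constant $2\ell$ and small noise bounds $\rho_W,\rho_V$. By Theorems~\ref{th2} and \ref{th3}, the best worst-case asymptotic error on this class has exact order $\rho_W^{1/(m+1)}+\rho_V$, and MHE attains it for every horizon.

\begin{remark}
For $\lambda_A=1$ and $\mathcal X=\mathbb R^n$, the order $1/t$ cannot be improved either, by the usual cell-counting argument (cf.\ \cite{TV}). Let $\xi\neq0$ be the real part of an eigenvector with a unimodular eigenvalue, so that $c\le\|A^t\xi\|\le K$. Fix the inputs and consider the noise-free runs from $x_0+\gamma\xi$, $0\le\gamma\le\gamma_0$. Each binary output is monotone in $\gamma$. The record up to time $t$ is therefore constant on an interval of length at least $\gamma_0/(p(t+1)+1)$. On one of these runs, any causal estimator errs by at least $c\gamma_0/(t+1)$ at time $t$.
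\end{remark}

\section{Examples}

Two examples are treated analytically. The first shows that the floor vanishes for nonresonant oscillators. The second verifies A2 and A3.

\subsection*{Example 1}

Let $u_t=0$ and $\lambda_A=1$. Suppose that the eigenvalues on the unit circle are simple and equal to $e^{\pm\mathrm i\omega_j}$, $j=1,\ldots,d$. For a given sensor $i$, let $\gamma_j(x)$ be the amplitude of the sinusoid of frequency $\omega_j$ in $k\mapsto C^iA^k\Pi x$.

\begin{proposition}\label{pr1}
In this setting, let A1 hold, let $\omega_1,\ldots,\omega_d,2\pi$ be rationally independent, and let $(A,C^i)$ be detectable. If $x_t$ is bounded, $w_t\to0$, $v_t\to0$ and
\[
0<|\tau^i|<\liminf_{t\to\infty}\sum_{j=1}^d\gamma_j(x_t),
\]
then $D_0=0$. Hence $\mathcal E_t\to0$ for every $N\ge0$ and every $P$ of type P2.
\end{proposition}

The two-mass oscillator of \cite{BCG} has $\omega_{1,2}=\sqrt{10}(\sqrt5\mp1)/20$. These numbers are algebraic and have irrational ratio. Since $\pi$ is transcendental, the independence condition holds. The measured displacement sees both modes, and the initial state $[0.618,0,1,0]'$ gives $\gamma_1+\gamma_2\ge1>\tau=0.5$. Without noise and with the energy weight, the error thus tends to zero even for $N=0$. By comparison, the rank condition of \cite{BCG} was found there to require $N\ge60$, and the resulting bound has a positive floor.

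\subsection*{Example 2}

Let $p=1$ and $\mathcal X=\mathbb R^n$. Let $\omega/2\pi$ be badly approximable, that is, $\inf_{k\ge1}k\operatorname{dist}(k\omega/2\pi,\mathbb Z)>0$. Every quadratic irrational has this property.

\begin{proposition}\label{pr2}
A2 and A3 hold in the following cases, provided that the stated $r_*$ is sufficiently small.
\begin{enumerate}
\item[(a)] $A$ is the planar rotation by $\omega$, $C=[1\ \ 0]$, $u_t=0$ and $0<|\tau|<\underline\gamma\le\|x_t\|\le\overline\gamma$ for all $t$. Here $r_*=K(\sqrt{\rho_W}+\rho_V)$.
\item[(b)] $A$ is a Jordan block of size $m$ with eigenvalue $1$, $(A,C)$ is observable, and the input keeps $|z_t-\gamma\cos(\omega t+\phi_0)|\le\delta$ for all $t$, where $|\tau|<\gamma$. Here $r_*=K\delta$.
\end{enumerate}
The constants $K$ and $\ell$ depend only on $A,C,\omega,\tau$ and the amplitudes $\underline\gamma,\overline\gamma$ or $\gamma$.
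\end{proposition}

In case (a), every horizon and every positive multiple $P$ of the identity give $\mathcal E_t=O(1/t+\sqrt{\rho_W}+\rho_V)$. A sinusoidally driven chain of $m$ integrators, suitably initialized, gives a noise-free run in case (b) with $\delta=0$. Thus every exponent $1/(m+1)$ occurs as the exact order of the optimal gain.

\section{Conclusions}

For detectable linear plants and suitable weights, piece-wise quadratic MHE has been shown to attain, up to a constant, the smallest error floor compatible with the binary record. Any horizon suffices when no eigenvalue lies outside the unit circle. For spectral radius one and regular threshold crossings, the transient and the noise gain are also of optimal order. The constants have not been optimized. For oscillators with several frequencies, convergence has been proved but A2 and A3 have not been verified, and the exact rate remains open. It is also open whether, for $m\ge2$, the optimal gain can be reached without knowing a bound on the noises.

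\appendix[Proofs]

With $s=t-N$, write
\[
\bar e_s=\bar x_s-x_s,\qquad e_s=\hat x_{s|t}-x_s,\qquad d_s=e_s-\bar e_s,
\]
so that $\bar e_{s+1}=Ae_s-w_s$. Let $J_t^\circ$ be the optimal cost. The residuals $\hat w_k=\hat x_{k+1|t}-A\hat x_{k|t}-Bu_k$ satisfy $\sum_k\|\hat w_k\|_Q^2\le J_t^\circ$, and
\begin{equation}\label{win}
\hat x_{s+j|t}-x_{s+j}=A^je_s+\sum_{l=0}^{j-1}A^{j-1-l}(\hat w_{s+l}-w_{s+l}),\qquad0\le j\le N .
\end{equation}
Four lemmas are needed, all under A1. In Lemmas~\ref{lem1} and \ref{lem3} the constants depend only on $A,C,S$.

\begin{lemma}\label{lem1}
(a) For $\xi\in\mathbb E$ and integers $T\ge4n$,
\[
\max_{0\le j\le T}\|A^j\xi\|\le K\max_{T/2\le j\le T}\|A^j\xi\| .
\]
(b) If $\lambda_A\le1$, then $\|x\|_{P_{\alpha/2}}\le K\|x\|_{P_\alpha}$. Moreover, $P=P_\alpha$ satisfies, with $\bar\alpha=\alpha$,
\begin{align}
&\|Ax\|_P^2\le(1-\bar\alpha)\|x\|_P^2+\bar\alpha\|C\Pi x\|^2-c\|\Pi_sx\|^2,\label{W1}\\
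&c\|x\|\le\|x\|_P\le K\alpha^{1-m}\|x\| .\label{W2}
\end{align}
\end{lemma}

{\em Proof:} (a) The component of $A^j\xi$ in the complex generalized eigenspace of $\lambda$ is $\lambda^jq(j)$, where $q$ is a vector polynomial of degree less than $n$. Lagrange interpolation at the nodes $j_l=T-l\lfloor T/2n\rfloor\in[T/2,T]$, $0\le l<n$, gives $\|q(j)\|\le K\max_l\|q(j_l)\|$ on $[0,T]$. For $j\le T/2$ one also has $|\lambda|^j\le|\lambda|^{j_l}$. Summing over the eigenvalues proves (a).

(b) Shifting the index in (\ref{Palpha}) and using (\ref{S}) with $\alpha\le\sigma$ gives (\ref{W1}). On $\mathbb E$ write $A=A_0e^F$, where $A_0$ and $F$ commute, $F^m=0$, and all integer powers of $A_0$ are bounded. Let $\asymp$ denote two-sided bounds that are uniform in $\alpha$ and $\xi\in\mathbb E$. Detectability gives $\|\xi\|^2\asymp\sum_{l=0}^{n-1}\|CA^{-l}\xi\|^2$. Therefore
\[
\alpha\sum_{k\ge1}(1-\alpha)^{k-1}\|CA^{-k}\xi\|^2\asymp\alpha\sum_{k\ge1}(1-\alpha)^{k-1}\Big\|\sum_{j=0}^{m-1}(\alpha k)^j\frac{(-F/\alpha)^j\xi}{j!}\Big\|^2 .
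\]
The $m\times m$ Gram matrix with entries $\alpha\sum_{k\ge1}(1-\alpha)^{k-1}(\alpha k)^{j+l}$ is positive definite and continuous on $(0,\sigma]$. As $\alpha\to0$, it tends to the positive definite matrix with entries $\int_0^\infty u^{j+l}e^{-u}du$. Its eigenvalues are thus bounded above and away from zero, and
\[
\|x\|_{P_\alpha}^2\asymp\|\Pi_sx\|^2+\sum_{j=0}^{m-1}\alpha^{-2j}\|F^j\Pi x\|^2 .
\]
The remaining claims follow. \hfill$\square$
\medskip

A weight of type P2 satisfies (\ref{W1}) and (\ref{W2}) with $\bar\alpha=0$ and $m=1$.

\begin{lemma}\label{lem2}
Let $s=t-N$, and let $\zeta$ be such that $x_k+A^{k-s}\zeta\in\mathcal X$ for $s\le k\le t$. Then
\begin{equation}\label{key}
\|e_s\|_P^2-2\zeta'Pd_s+J_t^\circ\le\|\bar e_s\|_P^2+N\|Q\|\rho_W^2+\sum_{i=1}^p\sum_{k=s}^tR^i\big[\rho_V+|C^iA^{k-s}\zeta|-|\mu_k^i|\big]_+^2 .
\end{equation}
\end{lemma}

{\em Proof:} The function $J_t-\|\hat x_s-\hat x_{s|t}\|_P^2$ is convex and has the same gradient as $J_t$ at the minimizer. Hence $J_t\ge J_t^\circ+\|\hat x_s-\hat x_{s|t}\|_P^2$ on $\mathcal X^{N+1}$. Evaluate this at $\hat x_k=x_k+A^{k-s}\zeta$. The dynamic residuals are then $w_k$, and
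\[
-y_k^i(C^i\hat x_k-\tau^i)=-|\mu_k^i|+y_k^iv_k^i-y_k^iC^iA^{k-s}\zeta .
\]
It remains to use $\|e_s-\zeta\|_P^2-\|\bar e_s-\zeta\|_P^2=\|e_s\|_P^2-\|\bar e_s\|_P^2-2\zeta'Pd_s$. \hfill$\square$
\medskip

For weights P2 and P3, (\ref{key}) with $\zeta=0$, together with (\ref{win}) and (\ref{W2}), gives
\begin{equation}\label{Et}
\mathcal E_t\le K\big(\|\bar e_{t-N}\|_P+\rho_W+\rho_V\big).
\end{equation}

\begin{lemma}\label{lem3}
Let $\theta,\Gamma,\Lambda$ be as in Theorem~\ref{th1}. There are $K_1,K_2,c_1>0$ such that, for each fixed $L\ge K_2\Lambda$, all sufficiently late blocks of length $L$ are $(K_1\Gamma,c_1/\Lambda)$-resolving.
\end{lemma}

{\em Proof:} Put $r=K_1\Gamma$, with $K_1\ge1$ chosen below. Define $\kappa$ by $\kappa r=\theta/(2+2\|A\|+2\|C\|)$, and let $L\ge\max\{4n+1,6r/\theta\}$. Suppose that (\ref{res}) fails for some $\xi$ on the block starting at $s$. Since $g$ is convex and $g(0)=0$, scaling $\xi$ down gives $a(\xi)=r$ and $g(\xi)\le\kappa r$.

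Set $\Delta_{s+j}=\min\{1,3j/L\}A^j\xi$ for $0\le j<L$. On the block, $\psi_k(\Delta_k)\le\kappa r$ by convexity, and $\|\Delta_{k+1}-A\Delta_k\|\le3r/L\le\theta/2$. Leave the run unchanged before $s$. On the block, let $\tilde x_k$ be the Euclidean projection of $x_k+\Delta_k$ onto $\mathcal X$, and let $\tilde v_k^i=v_k^i+\theta y_k^i$. Then $\tilde x_s=x_s$, and the projection moves each point by at most $\kappa r$. Consequently
\[
\|\tilde w_k-w_k\|\le\theta/2+(1+\|A\|)\kappa r\le\theta,\qquad y_k^i(\tilde z_k^i-\tau^i)\ge\theta-(1+\|C\|)\kappa r>0 .
\]
This defines a competitor with $\theta_W=\theta_V=\theta$. By Lemma~\ref{lem1}(a), at some instant $k$ in the second half of the block, $\|\tilde x_k-x_k\|\ge r/K-\theta$. This is at least $2\Gamma$ for $K_1$ large. Infinitely many such blocks would give $D(\theta)\ge2\Gamma$, a contradiction. \hfill$\square$
\medskip

The next lemma is the main step. The difficulty is that many small corrections could move the estimate away from the measurements that would expose its error, while hardly decreasing that error. The vector $\zeta$ in (\ref{key}) is used to charge each correction in proportion to its length.

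\begin{lemma}\label{lem4}
There are $K_0\ge1$ and $c_0\in(0,1/2]$ with the following property. Let $P=P_\alpha$, or let $P$ be of type P2 and $\alpha>0$ be arbitrary. Suppose that the block $\{s,\ldots,s+L-1\}$ is $(r,\kappa)$-resolving, that it has at most $M$ $r$-marginal instants, where $M\ge1$, and that
\begin{equation}\label{small}
\alpha L\le c_0\kappa^2/M,\qquad\rho_W\le c_0\alpha^mr,\qquad M\rho_V^2\le c_0\alpha Lr^2 .
\end{equation}
If $\|\bar e_s\|_P\le K_0r$, then
\[
\|\bar e_{s+L}\|_P\le(1-\alpha L/4)^{1/2}K_0r,\qquad\max_{s\le k\le s+L}\|\bar e_k\|_P\le2K_0r .
\]
\end{lemma}

{\em Proof:} The constants $K,c$ below do not depend on $K_0$ or $c_0$. The constant $K_0$ is chosen first, and $c_0$ afterwards. Put $E=K_0r$, $\beta=\alpha L$ and $\varpi=\alpha^{1-m}\rho_W$. Then $\rho_W\le\varpi$ and $\|w_k\|_P\le K\varpi$, and (\ref{small}) gives
\begin{equation}\label{small2}
\beta\le c_0,\qquad L\varpi\le c_0\beta r\le\kappa r,\qquad M\rho_V^2\le c_0\beta r^2,\qquad\rho_V\le\kappa r/2 .
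\end{equation}
By (\ref{W1}) and (\ref{W2}), $\|Ax\|_P^2\le(1+K\alpha)\|x\|_P^2$. Hence
\begin{equation}\label{pow}
\|A^jx\|_P\le K\|x\|_P,\qquad0\le j\le L .
\end{equation}

\noindent\textit{-- One-step inequality:} For $k$ in the block, let $\nu_k=\max_i[-y_k^i(C^i\hat x_{k|k+N}-\tau^i)]_+$. Then $J_{k+N}^\circ\ge\|d_k\|_P^2+c\nu_k^2$. Let $I_k=1$ if $\{k,\ldots,k+N\}$ contains an $r$-marginal instant, and $I_k=0$ otherwise. Over the block, $\sum_kI_k\le(N+1)(M+N)\le KM$. There is $c_2>0$ such that, for every $\eta\in[0,c_2r]$,
\begin{equation}\label{step}
\|e_k\|_P^2+2\eta\|d_k\|_P+c\nu_k^2\le\|\bar e_k\|_P^2+K\rho_W^2+I_k(\eta^2+K\rho_V^2).
\end{equation}
If $I_k=1$, this follows from (\ref{key}) with $\zeta=0$ and from $\|d_k\|_P^2\ge2\eta\|d_k\|_P-\eta^2$. If $I_k=0$, take $\zeta=-\eta d_k/\|d_k\|_P$, or $\zeta=0$ when $d_k=0$. For $c_2$ small, (\ref{W2}) gives $\|A^j\zeta\|\le r$ and $|C^iA^j\zeta|\le r/2$ for $0\le j\le N$. Thus $\zeta$ is admissible and the last sum in (\ref{key}) vanishes, which proves (\ref{step}).

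\smallskip
\noindent\textit{-- Bound inside the block:} Let $\bar E$ be the largest of $E$, of $\|\bar e_k\|_P$ for $s\le k\le s+L$, and of $\|e_k\|_P$ for $s\le k<s+L$. Since $\varpi\le\bar E$,
\[
\|\bar e_{k+1}\|_P^2\le\|Ae_k\|_P^2+K\varpi\bar E .
\]
Combine this with (\ref{step}) for $\eta=0$ and sum from $s$ up to any instant of the block. This gives
\[
\bar E^2\le E^2+K\beta\bar E^2+KL\varpi\bar E+KM\rho_V^2\le E^2+Kc_0\bar E^2 .
\]
Hence $\bar E\le2E$ for $c_0$ small, which is the second claim. Now (\ref{W1}), (\ref{step}) and $\bar\alpha\le1/2$ yield
\begin{equation}\label{rec}
\|\bar e_{k+1}\|_P^2\le(1-\bar\alpha)\|\bar e_k\|_P^2+\bar\alpha\|C\Pi e_k\|^2-\eta\|d_k\|_P+I_k\eta^2-c\big(\nu_k^2+\|\Pi_se_k\|^2\big)+h_k ,
\end{equation}
where $h_k=K\varpi E+KI_k\rho_V^2$. By (\ref{small2}), $\sum_kh_k\le K\beta rE$. With the sum and the maximum taken over the block, define
\[
Z=\sum_k\|d_k\|_P+\max_k\big(\nu_k+\|\Pi_se_k\|\big).
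\]

\noindent\textit{-- The case $Z\ge\kappa r$:} If $\sum_k\|d_k\|_P\ge\kappa r/2$, choose $\eta=c_3\kappa r/M$, with $c_3\le c_2$ so small that $\eta\sum_kI_k\le\kappa r/4$. Then $\sum_k(\eta\|d_k\|_P-I_k\eta^2)\ge\eta\kappa r/4$. Otherwise choose $\eta=0$, and note that $\nu_k+\|\Pi_se_k\|\ge\kappa r/2$ for some $k$. Either way, summing (\ref{rec}) and using (\ref{small}) gives
\[
\|\bar e_{s+L}\|_P^2\le E^2+K\beta E^2-\frac{c\kappa^2r^2}{M}\le\Big(1+K\beta-\frac{c\beta}{c_0K_0^2}\Big)E^2 .
\]
This is at most $(1-\beta/4)E^2$ if $c_0$ is small in terms of $K_0$.

\smallskip
\noindent\textit{-- The case $Z<\kappa r$:} Let $\xi=\Pi\bar e_s$. For $k$ in the block,
\[
e_k-A^{k-s}\xi=\Pi_se_k+\Pi\Big(\sum_{j=s}^kA^{k-j}d_j-\sum_{j=s}^{k-1}A^{k-1-j}w_j\Big).
\]
By (\ref{W2}), (\ref{small2}) and (\ref{pow}), this vector has norm at most $K(Z+L\varpi)\le K\kappa r$. Also $\psi_k(e_k)\le\nu_k+\rho_V\le2\kappa r$. The Lipschitz property gives $g(\xi)\le K\kappa r$, and (\ref{res}) gives $a(\xi)\le Kr$. Hence $\|e_k\|\le Kr$ throughout the block.

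For a weight P2 it follows that $\|\bar e_{s+L}\|_P\le Kr$, which is at most $E/2$ for $K_0$ large. For $P=P_\alpha$, iterate (\ref{rec}) with $\eta=0$ to obtain
\[
\|\bar e_{s+L}\|_P^2\le(1-\alpha)^LE^2+K\beta r^2+K\beta rE\le\big(1-\beta/2+K\beta/K_0\big)E^2 .
\]
This is at most $(1-\beta/4)E^2$ for $K_0$ large. \hfill$\square$

\bigskip
{\em Proof of Theorem 1:}

\noindent\textit{-- Parts (ii) and (iii):} Take $L=M=\lceil K_2\Lambda\rceil$ and $\kappa=c_1/\Lambda$. By Lemma~\ref{lem3}, all late blocks of length $L$ are $(r,\kappa)$-resolving for every $r\ge K_1\Gamma$. The first condition in (\ref{small}) holds for $\alpha\le c\Lambda^{-4}$; in part (ii) choose $\alpha=c\Lambda^{-4}$. Lemma~\ref{lem4} then applies to these blocks for every
\[
r\ge\bar r=\max\big\{K_1\Gamma,\ \alpha^{-m}\rho_W/c_0,\ (c_0\alpha)^{-1/2}\rho_V\big\}.
\]
Start at a late instant $s$ with $r_0=\max\{\bar r,\|\bar e_s\|_P\}$. Apply the lemma to consecutive blocks with $r_{j+1}=\max\{\bar r,(1-\alpha L/4)^{1/2}r_j\}$. Eventually $r_j=\bar r$, so $\limsup_k\|\bar e_k\|_P\le2K_0\bar r$. Both parts follow from (\ref{Et}).

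\smallskip
\noindent\textit{-- Part (i):} Here $K$ depends only on $A,C,S$, while $G$ denotes constants that may also depend on $N,Q,R^i$. Put $\rho=\rho_W+\rho_V$ and $Y=(J_t^\circ)^{1/2}+\rho$. For $0\le j\le N$, (\ref{cost}) and (\ref{win}) give
\begin{equation}\label{dev}
\|\hat x_{s+j|t}-x_{s+j}-A^je_s\|\le GY,\qquad\psi_{s+j}(\hat x_{s+j|t}-x_{s+j})\le GY .
\end{equation}
Choose $q\in(0,1)$ with $\|A^j\Pi_s\|\le Kq^{2j}$, and let $h=\lceil N/2\rceil$. On the block $\{s+h,\ldots,s+N\}$, the vector $\xi=A^h\Pi e_s$ satisfies $g(\xi)\le GY+Kq^N\|e_s\|$. For $N\ge K\Lambda$ and large $s$, Lemmas~\ref{lem3} and \ref{lem1}(a), with $\Lambda\le N$, give
\begin{equation}\label{amp}
\max_{0\le j\le N}\|A^j\Pi e_s\|\le K\Gamma+GY+KNq^N\|e_s\| .
\end{equation}
Since $\Lambda\ge1$, the factor $KNq^N$ can be made as small as needed by enlarging the constant in $N\ge K\Lambda$. By (\ref{S}), Young's inequality and (\ref{amp}),
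\[
\|\bar e_{s+1}\|_{\bar P}^2\le(1-\sigma)\|e_s\|_{\bar P}^2+K\|\Pi e_s\|^2+K\rho^2\le(1-\sigma/2)\|e_s\|_{\bar P}^2+K\Gamma^2+G(J_t^\circ+\rho^2).
\]
On the other hand, (\ref{key}) with $\zeta=0$ gives
\begin{equation}\label{eps}
\|e_s\|_{\bar P}^2+J_t^\circ/\varepsilon\le\|\bar e_s\|_{\bar P}^2+G\rho^2/\varepsilon .
\end{equation}
For $\varepsilon$ small the term $GJ_t^\circ$ is absorbed, and
\[
\|\bar e_{s+1}\|_{\bar P}^2\le(1-\sigma/2)\|\bar e_s\|_{\bar P}^2+K\Gamma^2+G\rho^2/\varepsilon .
\]
By this recursion and (\ref{eps}), the upper limits of $\|\bar e_s\|$, $\|e_s\|$ and $(J_t^\circ/\varepsilon)^{1/2}$ are at most $K\Gamma+G\varepsilon^{-1/2}\rho$. Finally, (\ref{dev}) and (\ref{amp}) give $\mathcal E_t\le K\Gamma+K\|e_s\|+GY$. Part (i) follows once $G\sqrt\varepsilon\le1$.

All three arguments use the noise bounds only at late instants. If the noises vanish, let $\rho_W,\rho_V\to0$ in (ii) for fixed $\theta$, and then let $\theta\to0$. This proves the last assertion. \hfill$\square$

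\bigskip
{\em Proof of Theorem 2:}

Let $\alpha_0\le\sigma$ and $\kappa=1/\ell$. For $r>r_*$, a block of length $L=L(r)$ has at most $\min\{L,\ell(1+rL)\}\le3\ell^2$ $r$-marginal instants. Take $M=3\ell^2$. By (\ref{Et}), it suffices to bound $\|\bar e_k\|_P$.

\smallskip
\noindent\textit{-- Case (i):} Put $\beta=c_0\kappa^2/M$, and at scale $r$ use $\alpha=\beta/L(r)$. Since $\rho_W\le\alpha_*^2$, $\rho_V\le\alpha_*\le1$ and $r/L(r)\ge r^2/(\ell(1+r))$, conditions (\ref{small}) hold for all positive $r\ge K_3\alpha_*$, with a suitable $K_3>1$. Let $q=(1-\beta/4)^{1/2}$ and $r^\circ=1+\|\bar e_0\|_P$, and define
\[
r_j=\max\{K_3\alpha_*,q^jr^\circ\},\qquad s_0=0,\qquad s_{j+1}=s_j+L(r_j).
\]
By Lemma~\ref{lem4} and induction, $\|\bar e_{s_j}\|_P\le K_0r_j$, and $\|\bar e_k\|_P\le2K_0r_j$ for $s_j\le k<s_{j+1}$. For these $k$,
\[
k+1\le s_{j+1}\le\ell\sum_{l=0}^j(1+q^{-l})\le Kq^{-j}.
\]
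Thus $r_j\le K(\alpha_*+r^\circ/(k+1))$, which proves (\ref{rate}).

\smallskip
\noindent\textit{-- Case (ii):} First keep a positive $\alpha\in[\alpha_*,\alpha_0]$ fixed from an instant $T$ onward. For $r\ge K_3\alpha$,
\[
\alpha L(r)\le\ell(\alpha_0+1/K_3),\qquad\rho_W\le\alpha^{m+1}\le\alpha^mr/K_3,\qquad\rho_V^2\le\alpha^2\le\alpha L(r)r^2/K_3 .
\]
Hence (\ref{small}) holds for $K_3$ large and $\alpha_0$ small. Apply Lemma~\ref{lem4} to consecutive blocks, starting from $r=\max\{K_3\alpha,\|\bar e_T\|_{P_\alpha}\}$. After each block, replace $r$ by $\max\{K_3\alpha,e^{-\alpha L(r)/8}r\}$. Since $\alpha L(r)\le1$, this gives
\begin{equation}\label{epoch}
\|\bar e_k\|_{P_\alpha}\le K\big(\alpha+e^{-\alpha(k-T)/8}\|\bar e_T\|_{P_\alpha}\big),\qquad k\ge T .
\end{equation}
A later change of weight does not affect earlier predictions, so (\ref{epoch}) holds up to and including the instant of the change.

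Let $T_j$ be the instant at which $\alpha_j$ comes into use, and put $U_j=\|\bar e_{T_j}\|_{P_{\alpha_j}}/\alpha_j$. By (\ref{epoch}) and Lemma~\ref{lem1}(b), $U_{j+1}\le K(1+e^{-H/8}U_j)$, with $K$ independent of $H$. Choose $H$ so that $Ke^{-H/8}\le1/2$. Then $U_j\le K(1+\|\bar e_0\|)$ and $T_j\le K/\alpha_j$ for all $j$.

While a non-final $\alpha_j$ is in use, $\alpha_j\le K/(k+1)$. For the final one, $\alpha_j<2\alpha_*$ and $\alpha_je^{-\alpha_j(k-T_j)/8}\le K/(k+1)$. In both situations (\ref{epoch}) gives (\ref{rate}). \hfill$\square$

\bigskip
{\em Proof of Theorem 3:}

\noindent\textit{-- Part (i):} It suffices to construct one competitor for each of the two terms and to keep the better one. For $\theta_V$, take $\xi$ as in Remark 2 and put $\Delta_k=c\,\theta_VA^k\xi$, $\tilde x_k=x_k+\Delta_k$, $\tilde v_k=v_k-C\Delta_k$. For small $c$ this is a competitor with unchanged margins, and $\|\Delta_k\|$ is at least a constant times $\theta_V$.

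For $\theta_W>0$, put $r=\theta_W^{1/(m+1)}$. By A2, any $\lfloor1/r\rfloor$ consecutive instants include at most $2\ell$ that are $r$-marginal. For small $r$ there are therefore infinitely many disjoint intervals $[s,s+T]$ without $r$-marginal instants, with $T$ even and $T\ge\max\{4m,c/r\}$.

Take a Jordan chain $A\xi_j=\lambda\xi_j+\xi_{j-1}$, $1\le j\le m$, with $|\lambda|=1$ and $\xi_0=0$. Fix a smooth function $\chi$ supported in $[1/4,3/4]$ with $\chi(1/2)=1$. For one such interval, put $f_k=\chi((k-s)/T)$ and $(\nabla f)_k=f_{k+1}-f_k$, so that $|(\nabla^jf)_k|\le KT^{-j}$ for $0\le j\le m$. Define
\[
\Delta_k=c_4r\operatorname{Re}\sum_{j=1}^m\lambda^{k+j-1}(\nabla^{j-1}f)_k\,\xi_j .
\]
This sequence is supported in the interior of $[s,s+T]$, and
\[
\Delta_{k+1}-A\Delta_k=c_4r\operatorname{Re}\big(\lambda^{k+m}(\nabla^mf)_k\,\xi_m\big).
\]
For $c_4$ small, $\|\Delta_{k+1}-A\Delta_k\|\le r^{m+1}=\theta_W$ and $|C^i\Delta_k|\le r/2$. The $\xi_j$ are linearly independent. Hence, after multiplying the chain by $\mathrm i$ if necessary, $\|\Delta_{s+T/2}\|\ge cr$. Adding these perturbations on all the intervals, with $\tilde v=v$, gives the required competitor.

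Its margins have the original signs and satisfy $|\mu_k^i|/2\le|\tilde\mu_k^i|\le2|\mu_k^i|$. This gives A2 with $2\ell$. It also gives $\tilde g(\xi)\ge2g(\xi/2)$ on every block. Under A3, on blocks of length $L(r/2)$ and for any $r>0$,
\[
a(\xi)=2a(\xi/2)\le r+2\ell g(\xi/2)\le r+\ell\tilde g(\xi).
\]
Thus A3 holds for the competitor with $2\ell$.

\smallskip
\noindent\textit{-- Part (ii):} Let $A\xi=\lambda\xi$ with $|\lambda|=\lambda_A$, $\|\xi\|=1$ and $\|\operatorname{Re}\xi\|\ge1/2$. Put $r=(1-1/\lambda_A)/(2\ell)$, and choose an integer $J\ge1$ with $r\lambda_A^{-J}\le\theta$. Call $t\ge J$ good if, for each $0\le j<J$, the instant $t-j$ is not $r\lambda_A^{-j}$-marginal. By A2, the other instants have upper density at most $\sum_{j\ge0}\ell r\lambda_A^{-j}=1/2$. So there are infinitely many good $t$.

For a good $t$, put $\tilde x_k=x_k+\Delta_k$ with
\[
\Delta_k=\frac{r}{1+\|C\|}\operatorname{Re}(\lambda^{k-t}\xi),\qquad0\le k\le t .
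\]
Then $\tilde w=w$ and $\|\Delta_0\|\le\theta$. For $k>t-J$, one has $|C^i\Delta_k|<|\mu_k^i|$, so $\tilde v_k=v_k$ preserves the binary outputs. For $k\le t-J$ they are preserved by $\tilde v_k=v_k-C\Delta_k$, a change of at most $\theta$. Finally, $\|\Delta_t\|\ge r/(2+2\|C\|)$. \hfill$\square$

\bigskip
{\em Proof of Proposition 1:}

Suppose $D_0>0$. A convex combination of the run and a competitor is a competitor. Hence there are $\varrho>0$, $\theta_l\to0$, $t_l\to\infty$, and competitors $x+\Delta^{(l)}$ on $[0,t_l]$ with $\theta_W=\theta_V=\theta_l$ and $\|\Delta_{t_l}^{(l)}\|=\varrho$. One has $\|\Pi_s\Delta_k^{(l)}\|\le K\theta_l$ and $\Pi_sx_t\to0$. Along a subsequence, $x_{t_l}\to x^*\in\mathbb E$ and $\Delta_{t_l}^{(l)}\to\xi\in\mathbb E\setminus\{0\}$. Passing to the limit in the equality of the binary outputs at time $t_l-k$ gives
\[
\big(C^iA^{-k}x^*-\tau^i\big)\big(C^iA^{-k}(x^*+\xi)-\tau^i\big)\ge0,\qquad k\ge0 .
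\]
By Kronecker's theorem, the points $-k(\omega_1,\ldots,\omega_d)$, $k\ge0$, are dense modulo $2\pi$. After a shift of the phases, $(F-\tau^i)(F+F_1-\tau^i)\ge0$ on the whole torus, where
\[
F(\phi)=\sum_j\gamma_j\cos\phi_j,\qquad F_1(\phi)=\sum_j(p_j\cos\phi_j+q_j\sin\phi_j),\qquad\gamma_j=\gamma_j(x^*).
\]
Here $F_1$ represents the output generated by $\xi$. By detectability, not all $p_j,q_j$ vanish.

Since $|\tau^i|<\sum_j\gamma_j$, the hyperplane $\mathcal H=\{\zeta:\sum_j\gamma_j\zeta_j=\tau^i\}$ meets $(-1,1)^d$. Let $(\cos\phi_j)_j$ lie in this intersection. Then $F(\phi)=\tau^i$ and the gradient of $F$ is nonzero. Thus $F-\tau^i$ takes both signs arbitrarily near $\phi$, which forces $F_1(\phi)=0$. Changing the sign of one $\phi_j$ shows that $q_j=0$. Hence $\sum_jp_j\zeta_j$ vanishes on a relatively open subset of $\mathcal H$, and so on $\mathcal H$. As $\tau^i\ne0$, $\mathcal H$ spans $\mathbb R^d$ and all $p_j$ vanish, a contradiction. Convergence follows from Theorem~\ref{th1}(ii). \hfill$\square$

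\bigskip
{\em Proof of Proposition 2:}

The constants here depend on the quantities listed in the statement. Two facts about the rotation by $\omega$ are used.

First, successive visits to an arc of length $h$ are at least $c/h$ steps apart, by bad approximability. Second, every such arc is visited in any $K/h$ consecutive steps. Indeed, for an integer $T\ge1$, Dirichlet's theorem gives coprime $k,l$ with $1\le k\le T$ and $|k\omega/2\pi-l|\le1/T$. Bad approximability gives $k\ge cT$. Any $k$ consecutive phases lie within $2\pi/T$ of the points of a regular $k$-gon, so they are $(K/T)$-dense.

Let $r_*<r\le r_0$ and consider a block starting at $s$, of length $L=\lceil H_1/r\rceil$. The constants $\kappa\le1$, $r_0\le1$ and $H_1\ge1$ are fixed below, in this order. The constant in $r_*$ is fixed last, so that on the block
\[
|z_k-\gamma\cos\phi_k|\le\kappa r/4,\qquad\phi_{k+1}=\phi_k+\omega .
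\]
In case (a) this is possible with $\gamma=\|x_s\|$, because the deviation is at most $L\rho_W+\rho_V$. The sinusoid crosses $\tau$ at two phases $\pm\phi^*$, with slope bounded away from zero. The phases of the $r$-marginal instants thus lie in two arcs of length $Kr$. By the first fact, each block contains a bounded number of them. Any $T$ consecutive instants are covered by at most $1+rT$ blocks, so A2 follows.

For A3, the following claim is needed. There is $\kappa>0$ such that, for every $\xi\neq0$, one can find a sign $\varsigma$, a phase $\phi^\circ\in\{\pm\phi^*\}$ and a sub-block of length at least $\kappa L$ on which
\begin{equation}\label{sign}
\varsigma\,CA^{k-s}\xi\ge\kappa\,a(\xi)\qquad\text{whenever }\phi_k\text{ is within }\kappa\text{ of }\phi^\circ .
\end{equation}
In case (a), $a(\xi)=\|\xi\|$ and $CA^{k-s}\xi=\|\xi\|\cos(\phi_k+\varphi)$ for some $\varphi$. The claim follows from $\max_\pm|\cos(\varphi\pm\phi^*)|\ge|\sin2\phi^*|/2\ge c$, which holds because $\cos\phi^*=\tau/\gamma$ stays away from $0$ and $\pm1$.

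In case (b), $q(j)=CA^j\xi$ is a polynomial of degree less than $m$. Let $\bar q$ be the maximum of $|q|$ on $[0,L-1]$. For $L\ge m$, observability gives $a(\xi)\le K\bar q$. Markov's inequality bounds the derivative of $q$ by $2m^2\bar q/(L-1)$. Hence $q$ has constant sign and $|q|\ge\bar q/2$ on an interval of length $(L-1)/(4m^2)$. This proves the claim for large $H_1$.

For $r_0$ small, there is an arc of length at least $cr$, within $\kappa$ of $\phi^\circ$, on which
\[
\kappa r/2\le-\varsigma(\gamma\cos\phi-\tau)\le3\kappa r/4 .
\]
For $H_1$ large, the sub-block visits this arc, by the second fact. At such an instant $y_k=-\varsigma$ and $|\mu_k|\le\kappa r$. Then (\ref{sign}) gives $g(\xi)\ge\kappa(a(\xi)-r)$, which is (\ref{res}).

Finally, assume $r_*<r_0$ and let $r>r_0$. Then A2 is trivial if $\ell\ge1/r_0$, and A3 holds with $L(r)=L(r_0)$. Taking $\ell$ large enough completes the proof. \hfill$\square$

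\end{document}
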